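# The Weakest Norms That Give Sequence Length Independent Covering Bounds for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the covering number bounds behind sequence length independent generalization for Transformers can be improved. For every sign-invariant input norm, output norm and weight constraint, we prove lower and upper bounds that match up to logarithms of the dimensions. For Euclidean inputs, the entrywise $\ell_1$ norm of Trauger and Tewari can be replaced, with no additional logarithm, by a smaller norm that saves a factor of up to the embedding dimension. No sign-invariant norm does better by more than logarithms. We carry the lower bound over to the covering numbers of multi-layer Transformers and to the Rademacher complexity of a pooling model.

## 1 INTRODUCTION

A Transformer (Vaswani et al., 2017) applies the same weights to sequences of every length, so one hopes for generalization bounds in which the length does not appear. Trauger and Tewari (2023) obtained such bounds by covering each class of linear maps $x\mapsto Wx$ on all inputs at once. Any such cover of log size $A/\epsilon^2$ can be fed into their analysis.

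They give covers for three pairs of input and matrix norms. Only one allows Euclidean inputs, which is what normalized hidden layers produce, and it charges the sum of the absolute values of all entries. They leave open whether the three bounds can be sharpened and what happens for other pairs of norms.

*Our main result identifies the best possible $A$, up to logarithms, for every combination of norms that depend only on the absolute values of the entries.* For Euclidean inputs and outputs, the right measure of a matrix is

$$\|W\|_\diamond=\max\Big\{\Big(\sum_i\|W_{i,:}\|_1^2\Big)^{1/2},\ \Big(\sum_j\|W_{:,j}\|_1^2\Big)^{1/2}\Big\}.$$

Section 2 fixes notation. Section 3 states the general theorem, evaluates it for all mixed norms, and sharpens it in the Euclidean case. Section 4 gives upper and lower bounds for multi-layer Transformers. Section 5 gives a model in which the lower bound holds for the Rademacher complexity itself.

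### 1.1 Related works

The closest work is Trauger and Tewari (2023), which builds on Edelman et al. (2022) and on Maurey's sampling argument as used by Zhang (2002). Edelman et al. use a $(2,1)$ norm and pay a logarithm of the length. Yang et al. (2026), who nearly determine the VC dimension of hard attention, remark that this logarithm was removed at the price of a worse dependence on the norms. We determine how much of that price a cover must pay. Li et al. (2026) reuse the entrywise $\ell_1$ cover. Truong (2024) and Sakai and Imaizumi (2026) use ranks and singular values, which are not sign-invariant.

Entropy numbers are known for embeddings between $\ell_p$ spaces (Schütt, 1984), mixed-norm spaces (Mayer and Ullrich, 2021) and Schatten classes (Hinrichs et al., 2017). We need the entropy of an arbitrary sign-invariant set in an operator norm, for which we know no earlier characterization.

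Several ideas below are borrowed. Weighting an entry by the $\ell_1$ norm of its row or column comes from matrix sparsification (Achlioptas et al., 2013; Braverman et al., 2021), where matrix concentration costs a logarithm that we avoid. For $\ell_p$ spaces, our functional $D$ appears in the study of structured random matrices (Adamczak et al., 2024). Dadush et al. (2018) combine duality with Pisier's inequality to prove lower bounds for vector balancing. Uniform median-of-means estimates are used by Lugosi and Mendelson (2019), and Section 5 adapts a device of Feldman (2016).

## 2 BACKGROUND

### 2.1 Matrix Definitions

Matrices lie in $\mathbb R^{k\times d}$, and $\Gamma=\log(4dk)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\circ$ for the entrywise product, $\|W\|_2$ for the spectral norm and $\|W\|_F$ for the Frobenius norm. As in Trauger and Tewari, $\|W\|_{q,p}$ is the $\ell_p$ norm of the vector of $\ell_q$ norms of the columns. Thus $\|W\|_\diamond=\max\{\|W\|_{1,2},\|W^\top\|_{1,2}\}$.

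A set or norm is *sign-invariant* if it is unchanged by flipping the sign of any one entry. A sign-invariant norm is monotone in the absolute values of the entries.

Fix sign-invariant norms on the input space $\mathbb R^d$ and the output space $\mathbb R^k$. Let $\mathcal X$ be the unit ball of the input norm, and let $\mathcal Y$ be the unit ball of the dual of the output norm. The operator norm is

$$\|W\|=\max_{x\in\mathcal X,\,y\in\mathcal Y}y^\top Wx .$$

Its dual norm $\|\cdot\|_*$ has unit ball $\mathrm{conv}\{yx^\top:x\in\mathcal X,y\in\mathcal Y\}$.

### 2.2 Covering Numbers

Let $\mathcal N_\infty(\mathcal F,\epsilon,N)$ be the worst case, over $N$ inputs, of the size of a smallest subset of $\mathcal F$ that approximates each member with error less than $\epsilon$ on all those inputs. The length independent covering number is

$$\mathcal N(\mathcal F,\epsilon)=\sup_N\mathcal N_\infty(\mathcal F,\epsilon,N).$$

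We identify a bounded set $\mathcal W$ of matrices with the maps $x\mapsto Wx$ on $\mathcal X$. The best constant in a bound of the form $A/\epsilon^2$ is

$$\mathsf{Cov}(\mathcal W)=\sup_{\epsilon>0}\epsilon^2\log\mathcal N(\mathcal W,\epsilon).$$

Inputs of radius $B_x$ multiply this by $B_x^2$.

A partition of $\mathcal W$ into $R$ sets of operator norm diameter less than $\epsilon$ shows $\mathcal N(\mathcal W,\epsilon)\le R$. Conversely, $R$ members at pairwise distance at least $2\epsilon$ show $\mathcal N(\mathcal W,\epsilon)\ge R$, since the sample can contain a witness for every pair.

### 2.3 Self-Attention and Transformers

We use the architecture of Trauger and Tewari with $k=d$ and ReLU activation $\sigma$. A layer maps $Z\in\mathbb R^{T\times d}$ to

$$\Pi\Big(\sigma\Big(\Pi\big(\sigma(\mathrm{RowSoftmax}(ZW_{QK}Z^\top)ZW_v)\big)\Big)W_c\Big),$$

where $\Pi$ projects rows onto the Euclidean unit ball. Input rows lie in that ball. After $L$ layers, the output is the inner product of a vector $w$ with the $[CLS]$ row.

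## 3 LINEAR COVERING NUMBER BOUNDS

We need three published results. Throughout, $\varepsilon$ denotes an array of independent uniform signs.

**Lemma 3.1** (Pisier, 1980; see Milman and Schechtman, 1986, Chapter 14). *Let $F$ map $\{\pm1\}^M$ into the unit ball of an $N$-dimensional normed space, and put $F^f=\mathbb E[\varepsilon_fF(\varepsilon)]$. Then $\mathbb E\|\sum_f\varepsilon_fF^f\|\le C\log(2N)$.*

**Lemma 3.2** (Kyng et al., 2020). *Let $\xi_e$ be finitely many independent, finitely supported real random variables, and let $u_e$ be vectors. Some outcome satisfies*

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|_2\le4\Big\|\sum_e\mathrm{Var}(\xi_e)(u_eu_e^\top)^2\Big\|_2^{1/2}.$$

**Lemma 3.3** (Latała, 2005). *Every matrix $A$ satisfies $\mathbb E\|\varepsilon\circ A\|_2\le C(\|A\|_{2,\infty}+\|A^\top\|_{2,\infty}+\|A\|_{4,4})$.*

We also use Hoeffding's inequality in the form

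$$\Pr(\langle s,\varepsilon\rangle>n/2)\le e^{-n/8}\qquad\text{for }s\in\{\pm1\}^n.\tag{1}$$

### 3.1 Log Covering Number For Any Sign-Invariant Input and Matrix Bound

For a matrix $b$, define

$$D_1(b)=\max_{x\in\mathcal X,y\in\mathcal Y}\sum_i|y_i|\Big(\sum_jb_{ij}^2x_j^2\Big)^{1/2},\qquad D_2(b)=\max_{x\in\mathcal X,y\in\mathcal Y}\sum_j|x_j|\Big(\sum_ib_{ij}^2y_i^2\Big)^{1/2}.$$

Let $D=\max\{D_1,D_2\}$ and

$$\Phi(W)=\inf\{\|a\|_F\,D(b):W=a\circ b\},\qquad\Phi(\mathcal W)=\sup_{W\in\mathcal W}\Phi(W).$$

**Theorem 3.4.** *For all sign-invariant input and output norms and every bounded sign-invariant set $\mathcal W$,*

$$c\,\Gamma^{-5}\,\Phi(\mathcal W)^2\le\mathsf{Cov}(\mathcal W)\le C\,\Gamma^6\,\Phi(\mathcal W)^2 .$$

The theorem assumes neither convexity nor permutation symmetry. Its lower bound is already witnessed by the sign flips of a single matrix.

**Lemma 3.5.** *Let $W\ne0$. There are $R\ge2$, $\gamma>0$, matrices $W_1,\dots,W_R$ obtained from $W$ by flipping signs, and matrices $G_1,\dots,G_R$ with $\|G_u\|_*\le1$, such that*

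$$\langle G_u,W_u\rangle=2\gamma,\qquad\langle G_u,W_v\rangle\le\gamma\quad(u\neq v),\qquad\gamma^2\log R\ge c\,\Gamma^{-5}\Phi(W)^2 .$$

The $W_u$ are $\gamma$-separated, so this implies the lower bound of Theorem 3.4. The lemma is proved in Appendix A and the upper bound in Appendix B.

### 3.2 Log Covering Number For $\|\cdot\|_r$ Bounded Input and $\|\cdot\|_{q,p}$ Bounded Matrix

Take $\ell_r$ inputs, $1\le r\le\infty$, and Euclidean outputs. Put

$$1/\mu=\max\{1/2,\,1-1/r\},\qquad1/\nu=3/2-1/r.$$

**Lemma 3.6.** *If $r\le2$, then $\Phi(W)\asymp\|W\|_{1,2}+\|W^\top\|_{\nu,2}$ for every $W$. For all $q,p,r\in[1,\infty]$,*

$$\Phi(\{W:\|W\|_{q,p}\le1\})\asymp k^{1-1/q}\,d^{(1/\mu-1/p)_+}+k^{(1/2-1/q)_+}\,d^{(1/\nu-1/p)_+}.\tag{2}$$

*Proof.* Define $\Phi_1,\Phi_2$ like $\Phi$, using $D_1,D_2$ in place of $D$. Given $W=a\circ b=a'\circ b'$ with $D_1(b),D_2(b')\le1$, the entrywise minimum of $|b|$ and $|b'|$ has $D\le1$. Its cofactor is entrywise at most $\max\{|a|,|a'|\}$ in absolute value. Hence $\Phi\asymp\Phi_1+\Phi_2$.

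Hölder's inequality and its equality case, applied within columns and then across them, give

$$\inf_{a\circ b=W}\|a\|_F\|b\|_{q_0,p_0}=\|W\|_{q_1,p_1},\qquad\tfrac1{q_1}=\tfrac12+\tfrac1{q_0},\quad\tfrac1{p_1}=\tfrac12+\tfrac1{p_0}.$$

Maximizing over $y$ and then $x$ gives $D_1(b)=\|b\|_{2,p_0}$ with $1/p_0=(1/2-1/r)_+$. So $\Phi_1(W)=\|W\|_{1,\mu}$.

Let $r'$ be conjugate to $r$. Then

$$D_2(b)^2=\max_{\|y\|_2\le1}\Big\|\sum_iy_i^2\,(b_{i,:}\circ b_{i,:})\Big\|_{r'/2}.$$

If $r\le2$, the expression is convex in $(y_i^2)$, so $D_2(b)=\|b^\top\|_{r',\infty}$ and $\Phi_2(W)=\|W^\top\|_{\nu,2}$. This proves the first claim.

For every $r$ we have $D_2(b)\le\|b\|_{\infty,r'}$, so $\Phi_2(W)\le\|W\|_{2,\nu}$. Also $|(W^\top y)_j|\le\|a_{:,j}\|_2\|b_{:,j}\circ y\|_2$, so Hölder's inequality gives $\Phi_2(W)\ge\|W^\top y\|_\nu$ for every unit $y$. Thus $\Phi_2(W)=\|W\|_{2,\nu}$ when $W$ has rank one. The two terms of (2) are the maxima of $\|W\|_{1,\mu}$ and $\|W\|_{2,\nu}$ over the ball. Each is attained at a rank one matrix whose factors are constant vectors or coordinate vectors. ∎

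### 3.3 Log Covering Number For $\|\cdot\|_2$ Bounded Input and $\|\cdot\|_\diamond$ Bounded Matrix

In this subsection inputs and outputs are Euclidean, so $\Phi(W)\asymp\|W\|_\diamond$. Here the bounds can be made sharp up to constants.

**Theorem 3.7.** *Every $\mathcal W\subseteq\{W:\|W\|_\diamond\le B\}$ satisfies*

$$\log\mathcal N(\mathcal W,\epsilon)\le C\,\frac{B^2}{\epsilon^2}\log\Big(2+\frac{dk\,\epsilon^2}{B^2}\Big).$$

*For the whole ball, with $k=d$ and $B/d\le\epsilon\le B/4$, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* The lower bound is in Appendix C. For the upper bound, let $\delta=\epsilon/27$. Given $W$, let $\rho_i$ and $\chi_j$ be the $\ell_1$ norms of its rows and columns, and put $m_i=\lfloor\rho_i/\delta\rfloor$ and $m'_j=\lfloor\chi_j/\delta\rfloor$.

Discard the entries with $m_i+m'_j=0$. They form a matrix whose rows and columns have $\ell_1$ norm at most $\delta$, so its spectral norm is at most $\delta$.

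For each other nonzero entry, let $\xi_{ij}$ be the unbiased random rounding of $|W_{ij}|$ to an adjacent multiple of $h_{ij}=\delta/(m_i+m'_j)$. Then $\mathrm{Var}(\xi_{ij})\le h_{ij}|W_{ij}|$. The variances in row $i$ therefore sum to at most $\delta\rho_i/\max\{1,m_i\}\le2\delta^2$, and likewise in each column.

Let $u_{ij}=(e_i,\mathrm{sign}(W_{ij})e_j)\in\mathbb R^{k+d}$. We have $(u_{ij}u_{ij}^\top)^2\preceq4\,\mathrm{diag}(u_{ij}\circ u_{ij})$. Lemma 3.2 gives an outcome with

$$\Big\|\sum_{i,j}(\xi_{ij}-|W_{ij}|)u_{ij}u_{ij}^\top\Big\|_2\le4\sqrt8\,\delta\le12\delta .$$

The off-diagonal block shows that $\hat W_{ij}=\mathrm{sign}(W_{ij})\xi_{ij}$, extended by zero, satisfies $\|W-\hat W\|_2\le13\delta$. The diagonal entries show that $\sum_j\xi_{ij}\le(m_i+13)\delta$ and $\sum_i\xi_{ij}\le(m_j'+13)\delta$. Hence

$$\sum_{i,j}\frac{\xi_{ij}}{h_{ij}}\le\sum_im_i(m_i+13)+\sum_jm'_j(m'_j+13)\le14\Big(\sum_im_i^2+\sum_jm_j'^2\Big)\le\frac{28B^2}{\delta^2}.$$

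So $\hat W$ is determined by the integers $m_i$, $m'_j$ and $\hat W_{ij}/h_{ij}$. These form a vector with at most $3dk$ coordinates and $\ell_1$ norm at most $n=30B^2/\delta^2$. There are at most $(2e(1+3dk/n))^n$ such vectors. Matrices with the same vector are within $26\delta<\epsilon$ of each other. ∎

**Corollary 3.7.1.** *Let $\mathcal W$ be the unit ball of any sign-invariant norm that is also invariant under permutations of rows and under permutations of columns. With $B=\max_{W\in\mathcal W}\|W\|_\diamond$,*

$$B^2/32\le\mathsf{Cov}(\mathcal W)\le CB^2\log(4dk).$$

*Proof.* For the upper bound, use Theorem 3.7 when $\epsilon\le2B$. For larger $\epsilon$ one matrix suffices, as $\|W\|_2\le\|W\|_\diamond$.

For the lower bound, take $W\in\mathcal W$ with row $\ell_1$ norms $\rho$. Averaging $|W|$ over column permutations and then flipping signs shows that $\rho s^\top/d\in\mathcal W$ for all $s\in\{\pm1\}^d$. By (1), greedy selection gives at least $e^{d/8}$ sign vectors at pairwise distance at least $\sqrt d$. Their matrices are $\|\rho\|_2/\sqrt d$-separated, so $\mathsf{Cov}(\mathcal W)\ge\|\rho\|_2^2/32$. The same argument applies to columns. ∎

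### 3.4 Observations on Results

Minkowski's inequality and Cauchy–Schwarz give

$$\|W\|_\diamond\le\max\{\|W\|_{2,1},\|W^\top\|_{2,1}\}\le\|W\|_{1,1}\le\sqrt{\min\{d,k\}}\,\|W\|_\diamond .$$

So Theorem 3.7 contains Lemma 3.6 of Trauger and Tewari up to a constant. It saves a factor of $d$ for square matrices whose rows and columns all have the same $\ell_1$ norm, such as the identity or a Hadamard matrix. It also shows that the $(2,1)$ constraint of Edelman et al. gives a length independent cover once it is imposed on both $W$ and $W^\top$.

By (2), the unit ball of $\|\cdot\|_{q,p}$ has $\mathsf{Cov}$ polylogarithmic in both dimensions **if and only if $q=1$ and $1/p+1/r\ge3/2$**. The $(1,1)$ bound with $r=2$ lies on this boundary. For $(q,p,r)=(1,\infty,1)$ we get $d$ up to logarithms, so the factor $d$ in their Lemma 3.3 is necessary.

For $(q,p,r)=(2,1,1)$ we get $k$ up to logarithms, so their Lemma 3.4 cannot hold as printed. Indeed, for $d=1$ the class is the Euclidean ball of $\mathbb R^k$. The repair is to bound $\|W^\top\|_{2,1}$, as in the lemma of Edelman et al. that they invoke. This norm dominates $\|W\|_{1,2}$, which by our Lemma 3.6 is the optimal norm for $\ell_1$ inputs.

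## 4 TRANSFORMER COVERING NUMBERS

Let $Q,B_v,B_c,B\ge1$. Let $\mathcal T$ be the class of $L$-layer Transformers with

$$\|W_{QK}\|_2\le Q,\qquad\|W_v\|_2\le B_v,\qquad\|W_c\|_2\le B_c$$

in every layer, with $\|w\|_2\le1$, and with all these matrices and $w$ of $\diamond$-norm at most $B$. This contains the corresponding $(1,1)$-bounded class of Trauger and Tewari. Put

$$\beta=B_vB_c,\qquad\Lambda_+=\beta^L(1+2Q)^{L-1},\qquad\Lambda_-=\beta^L(Q/6)^{L-2},\qquad H(t)=t^2\log(2+d/t).$$

**Theorem 4.1.** *Over sequences of all lengths,*

$$\log\mathcal N(\mathcal T,\epsilon)\le CL\,H(B\Lambda_+/\epsilon).$$

*Suppose also that $L\ge2$, $Q\ge3$, $B_v,B_c\ge2$, $B\ge2\max\{Q,B_v,B_c\}$ and $B\Lambda_-/d\le\epsilon\le c$. Then, already on sequences of length three with a suitable constant $[CLS]$ input,*

$$\log\mathcal N(\mathcal T,\epsilon)\ge c\,H(B\Lambda_-/\epsilon).$$

The proof is in Appendix D. By Dudley's integral, the Rademacher complexity of $\mathcal T$ on $m$ sequences of any lengths is at most

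$$CB\Lambda_+\sqrt{\frac{L\log(2d)}m}\,\log(2m).$$

At fixed depth and spectral bounds, the theorem determines the log covering number up to constants in $B$, $\epsilon$ and $d$. It also shows that the exponential dependence on depth is necessary, including its dependence on $Q$, since $\Lambda_+/\Lambda_-\le C^LQ$.

## 5 THEORETICAL EXAMPLE: MAX POOLING OVER SENTENCES

The multi-layer argument of Trauger and Tewari uses only that the output is Lipschitz in the largest error made on any token. We show that for such outputs the lower bound is statistical, and so applies to every proof based on that property alone.

Let a *document* be a finite list of sentences, each a finite list of pairs $(x_t,y_t)\in\mathcal X\times\mathcal Y$. Score it by its highest scoring sentence:

$$f_W=\max_{\text{sentences }S}\ \frac1{|S|}\sum_{t\in S}y_t^\top Wx_t .$$

Let $\mathrm{Rad}_m$ be the supremum of $\frac1m\mathbb E\sup_{W\in\mathcal W}\sum_i\varepsilon_if_W(Z_i)$ over documents $Z_1,\dots,Z_m$.

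**Theorem 5.1.** *In the setting of Theorem 3.4, for all $m\ge dk$,*

$$c\,\Gamma^{-5/2}\,\frac{\Phi(\mathcal W)}{\sqrt m}\le\mathrm{Rad}_m\le C\,\Gamma^3\log(2m)\,\frac{\Phi(\mathcal W)}{\sqrt m}.$$

*Proof.* We have $|f_W-f_{W'}|\le\|W-W'\|$, and $|f_W|\le\Phi(W)$ by (5) below. Theorem 3.4 and Dudley's integral give the upper bound.

For the lower bound, apply Lemma 3.5 to any nonzero $W\in\mathcal W$, and let $J=\lfloor\log_2R\rfloor\le dk$. Index $2^J$ of the pairs $(W_u,G_u)$ by $u\in\{0,1\}^J$. Each $G_u$ is a convex combination of matrices $yx^\top$. So some sentence $S_u$ has score within $\gamma/6$ of $\langle G_u,W_v\rangle$ for all $v$.

Let document $j$ consist of the sentences $S_u$ with $u_j=1$. On it, $f_{W_v}\ge11\gamma/6$ if $v_j=1$, and $f_{W_v}\le7\gamma/6$ otherwise. The $J$ documents are thus shattered with margin $\gamma/3$. Repeat each at least $\lfloor m/J\rfloor$ times. Khintchine's inequality gives $\mathrm{Rad}_m\ge(\gamma/6)\sqrt{J/m}$, and $\gamma^2J\ge c\,\Gamma^{-5}\Phi(W)^2$. ∎

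## 6 CONCLUSION AND FUTURE WORK

One functional determines, up to logarithms, the best length independent covering constant under every sign-invariant choice of norms. For Transformers it improves the entrywise $\ell_1$ bound by a factor of up to the embedding dimension, and it marks the limit of that method.

The logarithmic powers in Theorem 3.4 are probably not optimal, and the exact base of the depth dependence remains open. The lower bound of Theorem 4.1 concerns covering numbers. It does not exclude smaller Rademacher bounds that use further properties of softmax.

## References

- Achlioptas, D., Karnin, Z., and Liberty, E. (2013). Near-optimal entrywise sampling for data matrices. *NeurIPS*.
- Adamczak, R., Prochno, J., Strzelecka, M., and Strzelecki, M. (2024). Norms of structured random matrices. *Math. Ann.*
- Braverman, V., Krauthgamer, R., Krishnan, A., and Sapir, S. (2021). Near-optimal entrywise sampling of numerically sparse matrices. *COLT*.
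- Dadush, D., Nikolov, A., Talwar, K., and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. *FOCS*.
- Edelman, B., Goel, S., Kakade, S., and Zhang, C. (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Hinrichs, A., Prochno, J., and Vybíral, J. (2017). Entropy numbers of embeddings of Schatten classes. *J. Funct. Anal.*
- Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.*
- Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*
- Li, Y., Hu, T., Lian, Z., Tian, W., Peng, Y., Zhang, H., and Li, Z. (2026). Sharper generalization bounds for Transformer. arXiv:2603.21541.
- Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*.
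- Mayer, S. and Ullrich, T. (2021). Entropy numbers of finite dimensional mixed-norm balls and function space embeddings with small mixed smoothness. *Constr. Approx.*
- Milman, V. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.
- Pisier, G. (1980). Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle*.
- Sakai, M. and Imaizumi, M. (2026). Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297.
- Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*.
- Trauger, J. and Tewari, A. (2023). Sequence length independent norm-based generalization bounds for Transformers. arXiv:2310.13088.
- Truong, L. V. (2024). On generalization error bounds for Transformers. arXiv:2410.11500.
- Vaswani, A., et al. (2017). Attention is all you need. *NeurIPS*.
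- Yang, C., Srebro, N., and Li, Z. (2026). Tight sample complexity of Transformers. arXiv:2606.09731.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.

# Appendix

## A Proof of Lemma 3.5

We find a set of entries on which a typical sign pattern can be recognized by a functional of small dual norm. Entries are indexed by $e$ or $f$.

**Choosing the entries.** Consider the norm $\mathcal R(b)=\mathbb E\|\varepsilon\circ b\|$. For $x\in\mathcal X$ and $y\in\mathcal Y$, sign-invariance of $\mathcal Y$ gives

$$\|\varepsilon\circ b\|\ge\sum_i|y_i|\Big|\sum_j\varepsilon_{ij}b_{ij}x_j\Big|.$$

Khintchine's inequality, applied here and to columns, gives $\mathcal R(b)\ge D(b)/\sqrt2$.

Let $\mathcal B$ be the set of matrices $b$ that are positive on the support of $W$, zero elsewhere, and satisfy $\sum_{e:W_e\neq0}W_e^2/b_e^2\le1$. This set is convex, and $\mathcal R\ge\varphi:=\Phi(W)/\sqrt2$ on it. Here $\varphi>0$ by (5). Separating $\mathcal B$ from the open ball $\{\mathcal R<\varphi\}$ gives a matrix $\alpha$ with

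$$\langle\alpha,b\rangle\le\mathcal R(b)\ \text{ for all }b,\qquad\langle\alpha,b\rangle\ge\varphi\ \text{ for }b\in\mathcal B .$$

Sort the numbers $\alpha_e|W_e|$ on the support as $\theta_1\ge\theta_2\ge\cdots$. Give the entry of rank $n$ the value $b_e=|W_e|\sqrt{n\Gamma}$. Since $\sum_{n\le dk}1/n\le\Gamma$, this $b$ lies in $\mathcal B$, so $\sum_n\theta_n\sqrt{n\Gamma}\ge\varphi$. By the same harmonic bound, some $n$ satisfies

$$\theta_n\,n^{3/2}\ge\varphi\,\Gamma^{-3/2}.\tag{3}$$

Let $S$ be the set of the first $n$ entries.

**Bounding the dual norm.** The map $b\mapsto(\varepsilon\mapsto\varepsilon\circ b)$ embeds the norm $\mathcal R$ isometrically in the $L_1$ space of matrix-valued functions of $\varepsilon$. By Hahn–Banach, there is a function $F$ with $\|F(\varepsilon)\|_*\le1$ and $\langle\alpha,b\rangle=\mathbb E\langle F(\varepsilon),\varepsilon\circ b\rangle$ for all $b$. So entry $f$ of $F^f=\mathbb E[\varepsilon_fF]$ is $\alpha_f$. Lemma 3.1 gives

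$$\mathbb E\Big\|\sum_f\varepsilon_fF^f\Big\|_*\le K:=C\Gamma.$$

Let $\eta_{ij}=\eta'_i\eta''_j$, where $\eta',\eta''$ are independent uniform sign vectors. Entrywise multiplication by $\eta$ preserves the operator norm, and hence its dual. For each fixed $\eta$ we therefore have

$$\mathbb E_\varepsilon\Big\|\eta\circ\sum_f\varepsilon_f\eta_fF^f\Big\|_*\le K .$$

Since $\mathbb E\eta_e\eta_f=0$ for $e\ne f$, the average over $\eta$ of the matrix inside the norm is $\varepsilon\circ\alpha$. Jensen's inequality yields

$$\mathbb E\|\varepsilon\circ\alpha\|_*\le K.\tag{4}$$

**The packing.** For $s\in\{\pm1\}^S$, let $W_s$ be $W$ with each entry $e\in S$ multiplied by $s_e$. Let $G_s$ have entries $\theta_ns_e/(2KW_e)$ on $S$ and zero elsewhere. Then

$$\langle G_s,W_{s'}\rangle=\frac{\theta_n}{2K}\langle s,s'\rangle .$$

On $S$ we have $\theta_n/|W_e|\le\alpha_e$. The left side of (4) is a sign-invariant norm of $\alpha$, so monotonicity gives $\mathbb E_s\|G_s\|_*\le1/2$. Thus at least half of all $s$ have $\|G_s\|_*\le1$, and this set is closed under negation.

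By (1), it contains $R\ge\max\{2,e^{n/8}/2\}\ge e^{n/16}$ vectors with pairwise inner products at most $n/2$. The first two claims of the lemma hold with $\gamma=\theta_nn/(4K)$. By (3),

$$\gamma^2\log R\ge\frac{\theta_n^2n^3}{256K^2}\ge c\,\Gamma^{-5}\Phi(W)^2 .\qquad∎$$

## B Proof of the Upper Bound in Theorem 3.4

As in Maurey's argument, we describe a matrix by a sample of its entries. We then use medians of means to show that two matrices with the same sample are close.

Cauchy–Schwarz, applied within rows or within columns, gives

$$\|a\circ b\|\le D(b)\min\Big\{\max_i\|a_{i,:}\|_2,\ \max_j\|a_{:,j}\|_2\Big\},\qquad\text{so}\quad\|W\|\le\Phi(W).\tag{5}$$

Rescale the coordinates so that all input and output basis vectors have norm one. This changes neither $\mathsf{Cov}$ nor $\Phi$. Now $\mathcal X$ and $\mathcal Y$ lie between the $\ell_1$ and $\ell_\infty$ unit balls. Scale $\mathcal W$ so that $\Phi(\mathcal W)=1/2$, and write each member as $W=a\circ b$ with $\|a\|_F=1$ and $D(b)\le1$. Fix an integer $1\le n\le dk$.

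**Trimming.** Let $I$ and $J$ be the sets of rows and columns of $a$ with squared Euclidean norm greater than $1/n$. Each has at most $n$ elements. Define a probability distribution on entries by

$$p_e=\tfrac12a_e^2+\tfrac1{2dk}.$$

For $e\in I\times J$, let $v_e$ be $W_e/p_e$ rounded toward zero to a multiple of $1/(dk)$. Put $v_e=0$ elsewhere, and let $\tilde W=p\circ v$. Then $|v_e|\le2dk$ and $p_ev_e^2\le2b_e^2$.

By (5), deleting the other rows and then the other columns costs at most $2/\sqrt n$. Rounding costs at most $1/(dk)$ in the $(1,1)$ norm, which dominates the operator norm. Hence $\|W-\tilde W\|\le3/\sqrt n$.

**Test vectors.** A *test* is a pair $(x,y)\in\mathcal X\times\mathcal Y$, supported on $J$ and $I$ respectively, with coordinates that are multiples of $1/(4d)$ and $1/(4k)$ respectively. Rounding toward zero stays in the unit ball and moves a vector by at most $1/4$ in norm. So every $V$ supported on $I\times J$ satisfies

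$$\|V\|\le2\max_{\text{tests}}y^\top Vx.\tag{6}$$

The *size* $h\le2n$ of a test is its total number of nonzero coordinates. There are at most $(8dk(d+k))^h\le e^{2h\Gamma}$ tests of size $h$.

**The code.** Let $\kappa=\lceil32\Gamma\rceil$, and draw $2n\kappa$ independent entries from $p$. For a test $(x,y)$ and a random entry $(i,j)$, the variable $y_iv_{ij}x_j$ has mean $y^\top\tilde Wx$ and variance at most

$$\tau^2(x,y)=2\sum_{i,j}b_{ij}^2x_j^2y_i^2.$$

For a test of size $h\ge1$, form $h\kappa$ consecutive blocks of $\lfloor2n/h\rfloor\ge n/h$ draws. Let $M(x,y)$ be the lower median of the block means. By Chebyshev's and Hoeffding's inequalities,

$$|M(x,y)-y^\top\tilde Wx|\le2\tau(x,y)\sqrt{h/n}\tag{7}$$

except with probability at most $e^{-h\kappa/8}\le e^{-4h\Gamma}$. Since $\sum_{h\ge1}e^{-2h\Gamma}<1$, some sample satisfies (7) for all tests.

The code of $W$ consists of $I$, $J$, and the ordered list of pairs $(e,v_e)$ in such a sample. It determines $M$, and there are at most $\exp(Cn\Gamma^2)$ codes.

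**Matrices with the same code.** Suppose $W=a\circ b$ and $W'=a'\circ b'$ share a code. Put $\bar b=|b|+|b'|$, so that $D(\bar b)\le2$, and fix a test $(x,y)$.

Sort the rows by decreasing $|y_i|(\sum_j\bar b_{ij}^2x_j^2)^{1/2}$. The value of rank $t$ is at most $2/t$. Let $I_u$ contain the rows with rank in $[2^u,2^{u+1})$. Then

$$|I_u|\le2^u,\qquad\sum_{i\in I_u}\sum_j\bar b_{ij}^2x_j^2y_i^2\le4\cdot2^{-u}.$$

Partition the columns into sets $J_{u'}$ in the same way.

Restricting $y$ to $I_u$ and $x$ to $J_{u'}$ gives a test with $h\le2\cdot2^{\max\{u,u'\}}$. For both matrices it has $\tau^2\le8\cdot2^{-\max\{u,u'\}}$. By (7), the values of $\tilde W$ and $\tilde W'$ on it differ by at most $16/\sqrt n$. Summing over the at most $C\Gamma^2$ pairs $(u,u')$ and using (6) gives

$$\|W-W'\|\le C_1\Gamma^2/\sqrt n$$

for an absolute constant $C_1\ge1$.

**Choosing $n$.** For $\epsilon>2$, one matrix covers $\mathcal W$. Otherwise take $n=\lceil4C_1^2\Gamma^4/\epsilon^2\rceil$. If $n\le dk$, the codes give $\epsilon^2\log\mathcal N\le C\Gamma^6$. If $n>dk$, then $\epsilon<2C_1\Gamma^2/\sqrt{dk}$. In that case the volume bound $\log\mathcal N\le dk\log(1+2/\epsilon)$ gives $\epsilon^2\log\mathcal N\le C\Gamma^5$, since $\epsilon^2\log(1+2/\epsilon)$ is increasing. ∎

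## C Proof of the Lower Bound in Theorem 3.7

**Lemma C.1.** *For $1\le n\le d$ there is $\mathcal A\subset\mathbb R^{n\times d}$ with $\log|\mathcal A|\ge cn^2\log(2d/n)$ and the following properties. Each member has $\|A\|_\diamond\le1$, $\|A\|_2\le C/n$, and all rows of Euclidean norm $1/n$. Any two members differ in some row by at least $1/(2n)$ in Euclidean norm.*

*Proof.* Form $n$ disjoint groups of $g=\lfloor d/n\rfloor$ columns. A *slot* is a row together with a group. Consider the matrices that have exactly one nonzero entry, equal to $\pm n^{-3/2}$, in each of the $n^2$ slots, and that vanish elsewhere.

Their rows have Euclidean norm $1/n$. Their rows and columns have $\ell_1$ norm at most $n^{-1/2}$, and $\|A\|_{1,1}=n^{1/2}$. Hence $\|A\|_\diamond\le1$. Apply Lemma 3.3 conditionally on the locations of the entries. It shows that at least half of these matrices have $\|A\|_2\le C/n$, and this subset is closed under negation.

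Each slot has $2g$ possible contents. By the Chernoff bound, a random matrix agrees with a given one in more than three quarters of the slots with probability at most

$$\exp\big(-n^2\,\mathrm{KL}(\tfrac34\,\|\,\tfrac1{2g})\big)\le(2g)^{-n^2/6}.$$

So the subset contains at least $\max\{2,\frac12(2g)^{n^2/6}\}\ge(2g)^{n^2/12}$ matrices that pairwise differ in at least a quarter of the slots. Two of them differ in at least $n/4$ slots of some row, where their squared distance is at least $(n/4)\cdot2n^{-3}$. Finally, $(2g)^2\ge2d/n$. ∎

For Theorem 3.7, take $n=\lfloor B/(4\epsilon)\rfloor$ and pad the matrices of $B\mathcal A$ with zero rows. They are $2\epsilon$-separated in spectral norm, which gives the claimed bound. ∎

## D Proof of the Multi-Layer Bounds (Theorem 4.1)

**Upper bound.** Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at output $\pi$, its derivative in direction $\theta$ has $\ell_1$ norm $\mathbb E_\pi|\theta-\mathbb E_\pi\theta|\le(\mathbb E_\pi\theta^2)^{1/2}\le\|\theta\|_\infty$.

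Take two networks in $\mathcal T$ whose corresponding weights differ by at most $\delta$ in spectral norm. Let $\Delta_\ell$ be the largest distance between corresponding rows after layer $\ell$, so $\Delta_0=0$. In layer $\ell$, the scores differ by at most $2Q\Delta_{\ell-1}+\delta$, and the attention averages by at most $(1+2Q)\Delta_{\ell-1}+\delta$. Since $\sigma$ and $\Pi$ are $1$-Lipschitz,

$$\Delta_\ell\le\beta(1+2Q)\Delta_{\ell-1}+3\beta\delta .$$

The outputs therefore differ by at most $\Delta_L+\delta<6\Lambda_+\delta$. Apply Theorem 3.7 to each of the $3L+1$ weight classes with $\delta=\epsilon/(6\Lambda_+)$.

**Lower bound: the weights.** Put $t=B\Lambda_-/\epsilon\le d$ and $n=\lfloor t/800\rfloor$. Since $\Lambda_-\ge1$ and $\epsilon\le c$, we have $n\ge t/1600\ge B/(1600\epsilon)$.

Choose disjoint sets $U,V\subseteq\{2,\dots,d\}$ of size $d'=\lfloor(d-1)/2\rfloor\ge d/4$. Take $\mathcal A\subset\mathbb R^{n\times d'}$ from Lemma C.1. Let $A$ range over $\frac B2\mathcal A$, placed in $n$ rows of $U$ and the columns $V$. Then $\|A\|_2\le C\epsilon\le1$.

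Let $W_{QK}$ be $Qe_1e_1^\top+A$ in layer $1$, $Qe_1e_1^\top$ in layers $2,\dots,L-1$, and zero in layer $L$. Take $w=e_1$, and in every layer take

$$W_v=\tfrac{B_v}{\sqrt2}\,e_1(e_1-e_2)^\top,\qquad W_c=\tfrac{B_c}{\sqrt2}\,(e_1-e_2)e_1^\top .$$

All the norm constraints hold. With these matrices, a layer sends an attention average with first coordinate $z$ to $\mathrm{clip}(\beta z/2)e_1$, where clipping is to $[-1,1]$. In particular, $|z|\ge1/2$ gives $\pm e_1$.

**The first layer reads $A$.** For unit vectors $x\in\mathbb R^U$ and $y\in\mathbb R^V$, use the three tokens

$$\tfrac45e_1\ \ (\text{the }[CLS]\text{ token}),\qquad-\tfrac45e_1-\tfrac35y,\qquad x .$$

With $\lambda=16Q/25$, the attention averages of the first two have first coordinates $\pm\frac45\cdot\frac{2\sinh\lambda}{2\cosh\lambda+1}$. These exceed $1/2$ in absolute value, so the two tokens become $e_1$ and $-e_1$.

Put $v=\frac35x^\top Ay$, so $|v|\le3/5$. The average for the third token has first coordinate $\frac45\cdot\frac{1-e^{-v}}{2+e^{-v}}$. This vanishes at $v=0$ and has derivative at least $1/5$ on $[-3/5,3/5]$. So the third token becomes $ue_1$, where $u$ has the sign of $v$ and $|u|\ge\min\{1,\beta|v|/10\}$.

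**The middle layers amplify.** Suppose the tokens are $e_1,-e_1,ue_1$. The first stays at $e_1$, because $\max_z(\frac12-z)e^{Qz}=e^{Q/2-1}/Q$ gives

$$\sum_{z=1,-1,u}(z-\tfrac12)e^{Qz}\ge\tfrac12e^Q-\tfrac2Qe^{Q/2-1}>0 .$$

By symmetry, the second stays at $-e_1$. For $u\ge0$, the average for the third is

$$\frac{2\sinh(Qu)+ue^{Qu^2}}{2\cosh(Qu)+e^{Qu^2}}\ge\tfrac12\tanh(Qu)\ge\tfrac38\min\{1,Qu\},$$

using $e^{Qu^2}\le2\cosh(Qu)$. The average is odd in $u$. So each middle layer preserves the sign of $u$ and replaces $|u|$ by at least $\min\{3/4,\beta Q|u|/6\}$, where $\beta Q/6\ge2$.

The last layer has uniform attention and outputs $\mathrm{clip}(\beta u/6)$. The final output therefore has the sign of $x^\top Ay$ and absolute value at least

$$\min\{1/2,\ \Lambda_-|x^\top Ay|/100\}.$$

**Separation.** Given $A\ne A'$, choose a row $i$ in which they differ by at least $B/(4n)$. Let $x=e_i$, and let $y$ be the unit vector along $A_{i,:}-A'_{i,:}$. The two rows have equal norms, so

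$$x^\top Ay=-x^\top A'y\ge\frac B{8n}.$$

On this input the two networks have outputs of opposite signs, each of absolute value at least $\min\{1/2,B\Lambda_-/(800n)\}\ge\epsilon$. Therefore

$$\log\mathcal N(\mathcal T,\epsilon)\ge\log|\mathcal A|\ge cn^2\log(2d'/n)\ge c\,H(t).\qquad∎$$
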